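# The accuracy of calibrated likelihood functions whose log-likelihood-ratios are pairwise normal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noé et al. (2025) showed that a calibrated likelihood function which is normal on the Aitchison simplex has one parameter for each pair of hypotheses. We study what is left of this result when normality is assumed only pair by pair. Let each one-vs-one log-likelihood-ratio among $D$ hypotheses be exactly normal, with divergence $d$ and equal-error-rate EER. We prove that the smallest possible Bayes accuracy lies between $e^{-\Lambda}$ and $900(1+\Lambda)e^{-\Lambda}$ for all $D\ge3$ and $d>0$, where $\Lambda$ is an explicit integral. Under joint normality, about $\mathrm{EER}^{-2}$ hypotheses can be told apart. Pairwise normality guarantees only about $\mathrm{EER}^{-1}$, and the guarantee breaks down at $\log D=d/4+\Theta(d^{1/3})$. The examples come from a Wiener–Hopf factor, which is nonnegative because the Gaussian kernel is totally positive. The reflected factor gives pairwise normal likelihood functions that tell apart $\mathrm{EER}^{-2.52}$ hypotheses, and we show that this exponent cannot exceed $2.72$.

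## 1. Introduction

It has been known since the work of Turing and Good that a normally distributed weight-of-evidence has a variance of twice its mean (Good, 1985). In speaker verification, this law is the reference distribution for calibrated log-likelihood-ratios (LLRs), and the equal-error-rate (EER) fixes its only parameter (van Leeuwen and Brümmer, 2013).

Noé et al. (2025) extended the law to $D$ hypotheses. They assume that the whole vector of log-ratios is normal under one hypothesis, and conclude that a single covariance matrix determines all $D$ distributions. This matrix can be recovered from the variances of the one-vs-one LLRs. The binary problems then determine the multiclass problem.

Joint normality is hard to check, and it is natural to inspect the LLRs pair by pair instead. We ask how much of the conclusion survives when every pair passes this inspection exactly.

The closest work is by Molchanov and Schmutz (2026). They use the equivalent language of max-stable distributions, in which the normal model is the Hüsler–Reiss law and $D$ times the Bayes accuracy is the extremal coefficient. Their Theorem 4.1 shows that a nondegenerate Hüsler–Reiss law is not determined by its proper margins. Pairwise normality is thus already known not to imply joint normality. Their examples are small perturbations of the normal density, which leaves open whether the normal model remains a good approximation.

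In the other direction, the classical way to control a multiclass error by binary errors is the union bound; see Sason and Verdú (2018) for bounds of this kind. It says nothing once $D-1\ge1/\mathrm{EER}$. The relation between verification and identification performance has also been discussed for biometric scores, with no calibration constraint (Bolle et al., 2005; DeCann and Ross, 2013).

Section 2 defines pairwise normality, Section 3 states the results, and Section 4 applies them to discriminant analysis. The proofs are in the appendices. The contributions are the following:

- We determine the worst accuracy of a pairwise normal likelihood function up to a factor logarithmic in that accuracy, uniformly in the number of hypotheses and the divergence.
- We deduce that the number of identifiable hypotheses can fall to about the square root of its value in the normal model, and no lower. We also find the width of the transition.
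- We construct pairwise normal likelihood functions whose accuracy tends to one while that of the normal model tends to zero, and we bound how far this can go.

## 2. From normal LLRs to pairwise normal likelihood functions

Consider hypotheses $H_1,\dots,H_D$ with $D\ge3$. Let $\boldsymbol w$ be a positive likelihood function, defined up to scale, and let $\boldsymbol l=\operatorname{ilr}(\boldsymbol w)\in\mathbb R^{D-1}$ be its isometric-log-ratio coordinates. Write $P_i$ and $\mathbb E_i$ for probability and expectation under $H_i$. The likelihood function is *calibrated*, or idempotent, if the laws of $\boldsymbol l$ satisfy
$$\log\frac{dP_i}{dP_j}=l_{ij}:=\log\frac{w_i}{w_j}\qquad\text{for all }i,j.$$

We use the uniform prior, and $\mathbb E$ denotes expectation under $\frac1D\sum_iP_i$. The posterior is $q_i=w_i/\sum_jw_j$, and the Bayes accuracy is
$$\operatorname{Acc}=\mathbb E\max_iq_i .$$

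**Definition 1.** A calibrated likelihood function is *pairwise normal* if $l_{ij}$ is normal under $H_i$ for all $i\ne j$.

By the binary law, this means that
$$l_{ij}\mid H_i\sim\mathcal N(d_{ij},2d_{ij}),\qquad l_{ij}\mid H_j\sim\mathcal N(-d_{ij},2d_{ij}),$$
where $d_{ij}=D_{KL}(P_i\Vert P_j)$. Let $\mathcal P(D,d)$ be the set of pairwise normal likelihood functions with $d_{ij}=d$ for all $i\neq j$. All its members have the same binary problems. In particular, for $G$ standard normal and $d\to\infty$, each pair has
$$\mathrm{EER}=\mathbb P\big(G>\sqrt{d/2}\big)=e^{-d/4+O(\log d)}.$$

**Example: the normal model.** Observe $\boldsymbol X\sim\mathcal N(\sqrt d\,\boldsymbol e_i,\boldsymbol I_D)$ under $H_i$, so that $\log w_j=\sqrt d\,X_j$. This is the distribution of Noé et al. with $\boldsymbol\Sigma=d\boldsymbol I_{D-1}$, and it is the only jointly normal member of $\mathcal P(D,d)$. Its accuracy is
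$$\mathbb P\Big(\sqrt d+G_1>\max_{2\le j\le D}G_j\Big)$$
for independent standard normal $G_j$. The maximum is $\sqrt{2\log D}+O(1)$ in probability. Hence, if $d\to\infty$ and $(\log D)/d\to r$, the accuracy tends to $1$ for $r<1/2$ and to $0$ for $r>1/2$.

This is the classical capacity threshold for orthogonal signals (Gallager, 1968), and it corresponds to $D\approx\mathrm{EER}^{-2}$. The union bound $1-\operatorname{Acc}\le(D-1)\mathrm{EER}$ reaches only the cutoff rate $r=1/4$.

## 3. The accuracy of pairwise normal likelihood functions

### 3.1 The worst case

Let $\operatorname{Acc}_{\min}(D,d)$ be the infimum of the accuracy over $\mathcal P(D,d)$. Define
$$\Lambda=\int_{\mathbb R}\log\Big(1+(D-1)e^{-d(1/4+\xi^2)}\Big)\,\omega(d\xi),\qquad \omega(d\xi)=\frac2\pi\,\frac{d\xi}{1+4\xi^2}.$$
Since $\omega$ is a probability measure, $0<\Lambda\le\log D$.

**Theorem 2.** *For all $D\ge3$ and $d>0$,*
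$$e^{-\Lambda}\ \le\ \operatorname{Acc}_{\min}(D,d)\ \le\ \min\big\{e^{-\Lambda/2},\ 900(1+\Lambda)e^{-\Lambda}\big\}.$$
*The lower bound holds for every pairwise normal likelihood function with all $d_{ij}\ge d$. The upper bound is met by a member of $\mathcal P(D,d)$ that is symmetric in the hypotheses and has densities on $\mathbb R^{D-1}$.*

In other words, $-\log\operatorname{Acc}_{\min}=\Lambda-O(\log(2+\Lambda))$, with an absolute constant. The lower bound is proved in Appendix A, and the upper bound in Appendices B to D. Evaluating $\Lambda$ gives the following consequence, also proved in Appendix D.

**Corollary 3.** *Let $d\to\infty$, let $D$ depend on $d$, and put $x=\max\{0,\log(D-1)-d/4\}$.*

1. *$\operatorname{Acc}_{\min}\to1$ if and only if $x/d^{1/3}\to0$.*
2. *$\operatorname{Acc}_{\min}\to0$ if and only if $x/d^{1/3}\to\infty$.*
3. *If $(\log D)/d\to r\in(1/4,\infty)$, then*
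$$-\frac1d\log\operatorname{Acc}_{\min}\longrightarrow\frac2\pi\Big(r\arctan\sqrt{4r-1}-\tfrac14\sqrt{4r-1}\Big)>0 .$$

For $1/4<r<1/2$, there are therefore two calibrated likelihood functions with identical binary problems, one with accuracy tending to one and the other with exponentially small accuracy.

The union bound thus has the right exponent in the worst case, although it misses the transition. Pairwise normality still forces the accuracy to one when $D\cdot\mathrm{EER}$ is as large as $\exp(o(d^{1/3}))$.

### 3.2 The distribution of an inaccurate likelihood function

For a measure $\mu$ on $\mathbb R$, write $\hat\mu(y)=\int e^{-yt}\mu(dt)$. We identify a density with its measure. The examples are built from the following factorization, proved in Appendix B.

**Lemma 4.** *Let $N\ge0$ and $v>0$. There is a function $\psi\ge0$ on $(0,\infty)$ such that $\sigma=\delta_0+\psi$ has an everywhere finite transform $S=\hat\sigma$, with*
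$$S(y)S(-y)=1+Ne^{v(y^2-1/4)}\qquad(y\in\mathbb R),\tag{1}$$
$$\log S(y)=\frac1{2\pi}\int_{\mathbb R}\log\big(1+Ne^{-v(1/4+\xi^2)}\big)\frac{y\,d\xi}{y^2+\xi^2}\qquad(y>0).\tag{2}$$

The existence of a signed $\psi$ is the classical Wiener–Hopf factorization (Krein, 1962). We need in addition that $\psi\ge0$, so that it defines a probability distribution.

**Example.** Take $v=d$ and choose $N$ so that $S(-1/2)=D-1$. Give likelihood $1$ to one hypothesis chosen uniformly. Give the others likelihoods $e^{-t_j}$, where the $t_j>0$ are independent with density $e^{t/2}\psi(t)/(D-2)$. Under $H_i$, reweight this distribution by $w_i$.

A pair of hypotheses either contains the leading hypothesis or does not. These two cases contribute $\hat\psi(y)+\hat\psi(-y)$ and $\hat\psi(y)\hat\psi(-y)$ to the moment generating function of the LLR. By (1), their sum is exactly Gaussian. This example gives the bound $e^{-\Lambda/2}$. Replacing the single leader by a large group gives the bound with the sharp exponent.

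### 3.3 The best case

Equation (1) is unchanged when $\sigma$ is reflected about the origin. The reflected factor gives likelihood functions that are much more accurate than the normal model.

**Theorem 5.** *Let $d\to\infty$.*

1. *For $D=\lceil e^{0.63d}\rceil$, there are members of $\mathcal P(D,d)$ whose accuracy tends to $1$.*
2. *For $D\ge e^{0.68d}$, the supremum of the accuracy over $\mathcal P(D,d)$ stays bounded away from $1$.*

The proof is in Appendix E. With $D=\mathrm{EER}^{-\gamma}$, the critical exponents for reliable identification are as follows.

| Member of $\mathcal P(D,d)$ | Critical $\gamma$ |
|---|---|
| least accurate | exactly $1$ |
| jointly normal | exactly $2$ |
| most accurate | between $2.52$ and $2.72$ |

## 4. Application: pairwise assessment of a discriminant analysis

The compositional discriminant analysis of Noé et al. maps the data to a base space in which the classes follow the normal model. Their multiclass experiments report, among other measures, one-vs-one LLR histograms, pairwise $C_{\mathrm{llr}}$ costs and pairwise divergences.

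Take the example of Theorem 2 as the data, with $(\log D)/d\to r\in(1/4,1/2)$. For its likelihood function, the population value of each of these pairwise diagnostics is exactly that of the normal model. Yet the accuracy of every classifier tends to zero. Every classifier also has a multiclass cross-entropy of at least
$$\mathbb E\big[-\log\max_iq_i\big]\ge\Lambda-\log\big(900(1+\Lambda)\big),$$
which grows linearly in $d$.

No transformation of these data brings them close to the normal model with the correct divergences. Indeed, apply any measurable map to the data, followed by the Bayes rule of the normal model. The resulting accuracy tends to $0$, while on the normal model the same rule has accuracy tending to $1$. The total variation distance between the transformed classes and their targets, averaged over the classes, therefore tends to $1$.

## 5. Conclusion and perspectives

When there are many hypotheses, joint normality in the theorem of Noé et al. cannot be replaced by pairwise normality, even for an approximate conclusion. Theorem 2 gives the guarantee on the accuracy that remains, and shows that it is sharp up to a factor of order $1+\Lambda$.

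We have not determined whether this factor can be removed, nor the exact best-case exponent in $[2.52,2.72]$. It would also be useful to know whether normality of every $k$ hypotheses, for some fixed $k\ge3$, restores the exponent $2$.

## Appendix A. The lower bound on the accuracy

We use the Jensen–Szegő inequality (Garnett, 1981, Chapter II). If $Z$ is bounded and continuous on $\operatorname{Re}y\ge0$ and analytic inside, then
$$\log|Z(1/2)|\le\int\log|Z(\mathrm i\xi)|\,\omega(d\xi).$$

**Proof.** Fix a posterior $\boldsymbol q$, let $q_*=\max_jq_j$, and put
$$Z(y)=\sum_jq_j^{1/2}(q_j/q_*)^y .$$
Then $|Z|\le\sqrt D$ on the half-plane, and $Z(1/2)=q_*^{-1/2}$. Hence
$$-\log q_*\le\int\log\Big|\sum_jq_j^{1/2+\mathrm i\xi}\Big|^2\omega(d\xi).$$
Taking expectations and using Jensen's inequality on both sides gives
$$-\log\operatorname{Acc}\le\int\log\mathbb E\Big|\sum_jq_j^{1/2+\mathrm i\xi}\Big|^2\omega(d\xi).$$
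By calibration, $P_j$ has density $Dq_j$ with respect to the mixture. Therefore
$$\mathbb E\Big|\sum_jq_j^{1/2+\mathrm i\xi}\Big|^2=\frac1D\sum_{i,j}\mathbb E_je^{(1/2+\mathrm i\xi)l_{ij}}=1+\frac1D\sum_{i\ne j}e^{-d_{ij}(1/4+\xi^2)}.\tag{3}$$
If all $d_{ij}\ge d$, we obtain $-\log\operatorname{Acc}\le\Lambda$. $\square$

## Appendix B. The nonnegative Wiener–Hopf factor

We prove Lemma 4. Let $k$ be $Ne^{-v/4}$ times the density of $\mathcal N(0,2v)$, so that $\hat k(y)=Ne^{v(y^2-1/4)}$. We use the total positivity of the Gaussian kernel (Karlin, 1968):
$$\det\big[k(a_i-b_j)\big]_{i,j=0}^n\ge0\qquad\text{if }a_0<\dots<a_n\text{ and }b_0<\dots<b_n.\tag{4}$$

**The signed factor.** The function $\log(1+\hat k(\mathrm i\xi))$ is real, even and Schwartz. It is therefore the Fourier transform of a real, even Schwartz function $c$. Put $c_+=c\,\mathbf 1_{(0,\infty)}$ and define the convolution exponentials
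$$\delta_0+\psi=\sum_{n\ge0}\frac{c_+^{*n}}{n!},\qquad\delta_0-\chi=\sum_{n\ge0}\frac{(-c_+)^{*n}}{n!}.$$
These are inverse to each other under convolution. The functions $\psi$ and $\chi$ are real, bounded, integrable and supported on $[0,\infty)$. With $\check\psi(t)=\psi(-t)$, taking Fourier transforms shows that
$$(\delta_0+\psi)*(\delta_0+\check\psi)=\delta_0+k.\tag{5}$$
For $y>0$ we have $\log S(y)=\frac12\int c(t)e^{-y|t|}dt$. Parseval's identity turns this into (2).

**Positivity.** Convolving (5) with $\delta_0-\chi$ gives $\check\psi=k-\chi-k*\chi$. Let $T$ be the operator on $L^2(0,\infty)$ with kernel $k(a-b)$. It is bounded, and it is positive semidefinite because $\hat k(\mathrm i\xi)\ge0$. Restricting the last identity to each half-line gives, almost everywhere,
$$(I+T)\chi=k\quad\text{on }(0,\infty),\qquad\psi(t)=k(t)-\langle k(t+\cdot),\chi\rangle\quad\text{for }t>0.$$

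Cut $(0,m]$ into consecutive intervals of length $2^{-m}$, and let $f_1,\dots,f_n$ be their $L^2$-normalized indicators. Let $\Pi_m$ be the orthogonal projection on their span. Put $T_m=\Pi_mT\Pi_m$ and $\chi_m=(I+T_m)^{-1}\Pi_mk$. Since $\Pi_m\to I$ strongly,
$$(I+T_m)(\chi_m-\chi)=(\Pi_mk-k)+(T-T_m)\chi\longrightarrow0 .$$
As $\|(I+T_m)^{-1}\|\le1$, we get $\chi_m\to\chi$ in $L^2$. It thus suffices to show that $\psi_m(t)=k(t)-\langle k(t+\cdot),\chi_m\rangle$ is nonnegative for each $t>0$.

Set $\mu_0=\delta_{-t}$, $\nu_0=\delta_0$, and $\mu_i=\nu_i=f_i$ for $i\ge1$. Define
$$G_{ij}=\iint k(a-b)\,\mu_i(da)\,\nu_j(db),\qquad0\le i,j\le n.$$
Both sequences of measures are ordered from left to right. By multilinearity, each minor of $G$ is an integral of determinants of the form (4), so it is nonnegative. The Schur complement formula, followed by expansion along the added diagonal, gives
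$$\det(I+T_m)\,\psi_m(t)=\det\big(G+\operatorname{diag}(0,1,\dots,1)\big)=\sum_{J\subseteq\{1,\dots,n\}}\det G_{\{0\}\cup J}\ \ge0,$$
where the last sum is over principal submatrices. Since $\det(I+T_m)>0$, we conclude that $\psi\ge0$.

Equation (5) now implies $\psi\le k$. Hence $S$ is finite everywhere, and transforming (5) gives (1). $\square$

**The size of the factor.** For $R\ge0$ and $y>0$, put
$$\eta_R(y)=\frac1{2\pi}\int_{-R}^R(R^2-\xi^2)\frac{y\,d\xi}{y^2+\xi^2}=\frac{(R^2+y^2)\arctan(R/y)-Ry}{\pi}.$$
We have $0\le\log(1+e^u)-u_+\le e^{-|u|}$. Also, for every real $a$,
$$\int_{\mathbb R}e^{-|a-v\xi^2|}d\xi=v^{-1/2}\int_0^\infty e^{-|a-u|}u^{-1/2}du\le4v^{-1/2}.$$
For fixed $y>0$, equation (2) therefore gives, uniformly in $N>0$,
$$\log S(y)=v\,\eta_R(y)+O(v^{-1/2}),\qquad R^2=\Big(\frac{\log N}v-\frac14\Big)_+.\tag{6}$$

## Appendix C. From a factorization to a calibrated likelihood function

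Let $M$ be a nonzero, finite, permutation-invariant measure on $\mathbb R^D$ with all exponential moments finite. Under $H_i$, draw $\boldsymbol t$ from the probability measure proportional to $e^{-t_i}M(d\boldsymbol t)$, and put $w_j=e^{-t_j}$. The density ratio of $H_i$ to $H_j$ is $w_i/w_j$, which is a function of $\boldsymbol l$. Hence $\boldsymbol w$ is calibrated, and
$$\operatorname{Acc}=\frac{\int\max_je^{-t_j}\,dM}{\int\sum_je^{-t_j}\,dM}.\tag{7}$$

Define
$$B_M(y)=\int\sum_{i\ne j}e^{-(1/2+y)t_i-(1/2-y)t_j}\,dM .$$
Then $\mathbb E_je^{(1/2+y)l_{ij}}=B_M(y)/B_M(1/2)$. The moment generating function of $\mathcal N(-d,2d)$ at $1/2+y$ is $e^{d(y^2-1/4)}$. Therefore
$$B_M(y)\propto e^{dy^2}\quad\Longrightarrow\quad\boldsymbol w\in\mathcal P(D,d).\tag{8}$$

**Two groups of hypotheses.** Let $1\le n\le D-2$. Let $\alpha$ and $\varphi$ be nonnegative measures with finite transforms such that
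$$\hat\alpha(-1/2)=1,\qquad\hat\varphi(-1/2)=D-1,\qquad\varphi\ge n\alpha.$$
Put $\beta=(\varphi-n\alpha)/(D-n-1)$. Then $e^{t/2}\alpha(dt)$ and $e^{t/2}\beta(dt)$ are probability measures. Choose $n$ indices uniformly at random. Draw the coordinates independently, from the first measure at these indices and from the second elsewhere. Call the resulting law $M_n$.

Counting ordered pairs gives
$$\begin{aligned}B_{M_n}(y)={}&n(n-1)\hat\alpha(y)\hat\alpha(-y)+n(D-n)\big[\hat\alpha(y)\hat\beta(-y)+\hat\alpha(-y)\hat\beta(y)\big]\\&+(D-n)(D-n-1)\hat\beta(y)\hat\beta(-y).\end{aligned}$$
Since $\varphi=n\alpha+(D-n-1)\beta$, this is
$$B_{M_n}(y)=c_n\big[\hat\varphi(y)\hat\varphi(-y)-b_n\hat\alpha(y)\hat\alpha(-y)\big],\quad c_n=\frac{D-n}{D-n-1},\quad b_n=\frac{n(D-1)}{D-n}.\tag{9}$$
Note that $b_1=1$, that $b_n\ge n$, and that $b_n$ is increasing. Since $1\le c_n\le2$, for every real $\lambda$ we also have
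$$\hat\varphi(\lambda-\tfrac12)\le\int\sum_je^{-\lambda t_j}dM_n\le2\hat\varphi(\lambda-\tfrac12).\tag{10}$$
The same bounds hold conditionally on the chosen indices.

**Checking that $\varphi\ge n\alpha$.** Let $\alpha_s$ be $e^{-s/8}$ times the density of $\mathcal N(0,s)$, so that $\hat\alpha_s(y)=e^{s(y^2-1/4)/2}$. Let $Q\ll\sigma$ be a probability measure with mean $m$ and variance $V$. Since $\log\alpha_s$ is quadratic, Jensen's inequality under $Q$ gives, for either sign and every $t$,
$$\int\alpha_s\big(t\pm(u-m)\big)\,\sigma(du)\ \ge\ \alpha_s(t)\exp\Big(-\frac V{2s}-\int\log\frac{dQ}{d\sigma}\,dQ\Big).\tag{11}$$

In each construction below, given the chosen indices, at most one coordinate is deterministic and the others are independent with densities. Hence $\boldsymbol l$ has a density.

## Appendix D. The upper bounds on the worst accuracy

### The bound $e^{-\Lambda/2}$

Apply Lemma 4 with $v=d$, and write $g(N)$ for $S(1/2)$. By (2), $g(N)^2$ is the geometric mean under $\omega$ of positive increasing affine functions of $N$. Thus $g$ is continuous, increasing and concave, with
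$$g(0)=1,\qquad g(N)\le\sqrt{1+N},\qquad g(D-1)=e^{\Lambda/2}.$$
By (1), $S(-1/2)=(1+N)/g(N)$. This is continuous in $N$, equals $1$ at $N=0$, and tends to infinity. Choose $N$ with $S(-1/2)=D-1$. Since $g\ge1$, we have $N\ge D-2$.

Take $M_1$ with $\alpha=\delta_0$ and $\varphi=\sigma$. By (1), (8) and (9), the likelihood function belongs to $\mathcal P(D,d)$. The largest $e^{-t_j}$ is always $1$, so (7) and the concavity of $g$ give
$$\frac1{\operatorname{Acc}}=1+\frac{D-1}{D-2}\big(g(N)-1\big)\ge1+\frac{D-1}{D-2}\big(g(D-2)-1\big)\ge g(D-1)=e^{\Lambda/2}.$$

### The bound $900(1+\Lambda)e^{-\Lambda}$

For $\Lambda\le15$ this follows from the first bound, because $e^{\Lambda/2}/(1+\Lambda)\le114$ on $[0,15]$. Assume $\Lambda>15$, so that $D>e^{15}$, and put $s=1/\Lambda$.

If $d\le2s$, use the normal model. It corresponds to the law $M$ under which the $t_j$ are independent $\mathcal N(d/2,d)$. Bounding the maximum by the $\ell^\Lambda$ norm and using $\log D\ge\Lambda$ gives
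$$\operatorname{Acc}\le D^{1/\Lambda-1}e^{d(\Lambda-1)/2}\le e^{2-\Lambda}.$$
From now on, assume $d>2s$.

**Step 1: the factor.** Apply Lemma 4 with
$$v=d-s,\qquad1+N=A(D-1),\qquad A=72\Lambda,$$
and put $\Lambda'=2\log S(1/2)$. Since $N\ge D-1$ and $v\le d$, we have $\Lambda'\ge\Lambda$. Since $v\ge d/2$,
$$1+Ne^{-v(1/4+\xi^2)}\le Ae^{s/4}\big(1+(D-1)e^{-d/4-d\xi^2/2}\big).$$
Integrate the logarithm against $\omega$ and substitute $\xi=\sqrt2\,\xi'$. The density of $\omega$ decreases in $|\xi|$, so for $\Lambda>15$,
$$\Lambda\le\Lambda'\le\log A+s/4+\sqrt2\,\Lambda\le2\Lambda.\tag{12}$$

**Step 2: a short interval of large mass.** Consider the probability measure $W(du)=e^{-u/2}\sigma(du)/S(1/2)$. Its variance is $(\log S)''(1/2)$. We have
$$\frac{\partial^2}{\partial y^2}\frac y{y^2+\xi^2}=\frac{2y(y^2-3\xi^2)}{(y^2+\xi^2)^3}\le\frac2{y^2}\cdot\frac y{y^2+\xi^2}.$$
By (2) and (12), the variance is therefore at most $8\log S(1/2)\le8\Lambda$. By Chebyshev's inequality, an interval of length $8\sqrt\Lambda$ has $W$-mass at least $1/2$. Cover it by at most $9\Lambda$ intervals of length $\sqrt s$. One of them, $J$, has $W(J)\ge1/(18\Lambda)$.

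Let $Q$ be the normalized restriction of $\sigma$ to $J$, and let $m\ge0$ be its mean. Its variance is at most $s/4$. Define
$$\sqrt b=\frac{e^{m/2}S(1/2)}A,\qquad\varphi(t)=\sqrt b\int\alpha_s(t+m-u)\,\sigma(du).$$
Then
$$\hat\varphi(y)=\sqrt b\,\hat\alpha_s(y)\,e^{ym}S(y),\qquad\hat\varphi(-1/2)=\frac{1+N}A=D-1.\tag{13}$$
Since $|u-m|\le1$ on $J$,
$$\sigma(J)\ge e^{-1/2}e^{m/2}S(1/2)\,W(J)\ge4e^{-1/2}\sqrt b .$$
Inequality (11) now gives
$$\varphi\ge\sqrt b\,\sigma(J)\,e^{-1/8}\alpha_s\ge2b\,\alpha_s.\tag{14}$$

**Step 3: exact pairwise normality.** We have $b\ge e^{\Lambda}/A^2\ge1$. Transforming (14) at $-1/2$ gives $b\le(D-1)/2<b_{D-2}$. There are thus $n\in\{1,\dots,D-3\}$ and $\theta\in[0,1)$ with $b=(1-\theta)b_n+\theta b_{n+1}$.

Since $n+1\le b+1\le2b$, inequality (14) shows that both $M_n$ and $M_{n+1}$ are defined for the pair $(\alpha_s,\varphi)$. Put
$$M=\frac{1-\theta}{c_n}M_n+\frac\theta{c_{n+1}}M_{n+1}.$$
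By (9), (13) and (1),
$$B_M(y)=b\,\hat\alpha_s(y)\hat\alpha_s(-y)\big[S(y)S(-y)-1\big]=bNe^{d(y^2-1/4)}.$$
By (8), the likelihood function belongs to $\mathcal P(D,d)$.

**Step 4: the accuracy.** The function $S$ is decreasing, and $\hat\alpha_s(\Lambda-\frac12)\le e^{\Lambda/2}$. By (12) and (13),
$$2\hat\varphi(\Lambda-\tfrac12)\le\frac2A\,e^{\Lambda m+\Lambda/2+\Lambda'}\le e^{\Lambda(m+5/2)},\qquad\hat\varphi(\tfrac12)=\frac{e^{m+\Lambda'}}A .$$
For $n'\in\{n,n+1\}$, Jensen's inequality and (10) then give
$$\int\max_je^{-t_j}dM_{n'}\le\Big(\int\sum_je^{-\Lambda t_j}dM_{n'}\Big)^{1/\Lambda}\le e^{m+5/2},\qquad\int\sum_je^{-t_j}dM_{n'}\ge\frac{e^{m+\Lambda}}A .$$
By (7), $\operatorname{Acc}\le72e^{5/2}\Lambda e^{-\Lambda}<900\Lambda e^{-\Lambda}$. This completes the proof of Theorem 2. $\square$

### Proof of Corollary 3

Apply (6) with $N=D-1$, $v=d$ and $y=1/2$. This gives
$$\Lambda=2d\,\eta_R(1/2)+O(d^{-1/2}),\qquad R=\sqrt{x/d}.$$
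The function $R\mapsto\eta_R(1/2)$ is continuous and strictly increasing, and $\eta_R(1/2)\sim4R^3/(3\pi)$ as $R\to0$. Hence $\Lambda$ tends to $0$, or to infinity, exactly when $dR^3=(x/d^{1/3})^{3/2}$ does. Parts 1 and 2 follow from Theorem 2. Part 3 follows in the same way, with $R\to\sqrt{r-1/4}$. $\square$

## Appendix E. The best case

### Proof of Theorem 5, part 1

Fix $R=0.62$. Apply Lemma 4 with $s=\sqrt d$, $v=d-s$ and $N=e^{v(R^2+1/4)}$. The function $K(y)=\log S(-y)$ is convex, and by (1),
$$K(y)=\log\big(1+e^{v(R^2+y^2)}\big)-\log S(y).$$
By (6), $K(y)/d\to\kappa(y):=R^2+y^2-\eta_R(y)$ for every $y>0$. Convexity then gives $K'(y)/d\to\kappa'(y)$. With $\vartheta=\pi-\arctan(R/y)$,
$$\kappa'(y)=\frac{2(y\vartheta+R)}\pi,\qquad\kappa(y)-y\kappa'(y)=\frac{(R^2-y^2)\vartheta-Ry}\pi .$$
Let $y_1=0.496$. Using $\arctan1.25=0.89605\ldots$ and $\arctan1.24=0.89213\ldots$, we find
$$\kappa(y_1)>y_1\kappa'(y_1),\qquad\kappa(\tfrac12)<\tfrac12\kappa'(\tfrac12),\tag{15}$$
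$$\eta_R(\tfrac12)+\tfrac12\kappa'(0.3)<0.58,\qquad\eta_R(\tfrac12)+\tfrac12\kappa'(y_1)>0.633 .\tag{16}$$

**The construction.** By (16) and continuity, for large $d$ there is $y\in[0.3,y_1]$ such that $m=K'(y)$ satisfies $e^{m/2}S(1/2)=D-1$. Put
$$\varphi(t)=\int\alpha_s(t-m+u)\,\sigma(du),\qquad\text{so that}\qquad\hat\varphi(z)=\hat\alpha_s(z)\,e^{-zm}S(-z).$$
In particular, $\hat\varphi(-1/2)=D-1$.

The probability measure $Q(du)=e^{yu-K(y)}\sigma(du)$ has mean $m$ and variance $K''(y)$. Since $\log S$ is convex,
$$K''(y)\le2v+4v^2y^2e^{-vR^2}=O(d).$$
The function $K(y)-yK'(y)$ is nonincreasing for $y>0$. By (11) and (15), for large $d$,
$$\varphi\ge\alpha_s\exp\big(K(y_1)-y_1K'(y_1)-O(\sqrt d)\big)\ge\alpha_s .$$
Thus $M_1$ is defined for the pair $(\alpha_s,\varphi)$. By (9) and (1), $B_{M_1}(z)=c_1Ne^{d(z^2-1/4)}$, so the likelihood function belongs to $\mathcal P(D,d)$.

**The accuracy.** By (15), we can choose $\tau$ with
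$$\kappa(\tfrac12)+\tfrac12\kappa'(\tfrac12)<\tau<\kappa'(\tfrac12).$$
Put $a=m-\tau d$. Under $H_1$, the Bayes decision is correct if $t_1<a$ and $t_j\ge a$ for all $j\ne1$.

For a sufficiently small fixed $\varepsilon>0$, Markov's inequality and (10) give
$$P_1(t_1\ge a)\le2e^{-\varepsilon a}\frac{\hat\varphi(\frac12-\varepsilon)}{\hat\varphi(\frac12)}\le2\exp\big(\varepsilon\tau d+K(\tfrac12-\varepsilon)-K(\tfrac12)\big)\longrightarrow0.$$
Given the chosen index, reweighting by $e^{-t_1}$ leaves the laws of the other coordinates unchanged. Using (10) and $m\le K'(1/2)$, we get
$$\sum_{j\ne1}P_1(t_j<a)\le2e^a\hat\varphi(\tfrac12)\le2\exp\big(\tfrac12K'(\tfrac12)+K(\tfrac12)-\tau d\big)\longrightarrow0 .$$
By symmetry between the hypotheses, $\operatorname{Acc}\to1$. $\square$

### Proof of Theorem 5, part 2

We use the following case of Hirschman's (1952) refinement of the three-lines theorem. Let $F$ be bounded and continuous on $0\le\operatorname{Re}z\le1$ and analytic inside, with $|F|\le1$ on $\operatorname{Re}z=0$. Then, for $0<\theta<1$,
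$$\log|F(\theta)|\le\theta\int\log|F(1+2\mathrm i\xi)|\,\rho_\theta(\xi)\,d\xi,\qquad\rho_\theta(\xi)=\frac{\sin\pi\theta}{\theta(\cosh2\pi\xi+\cos\pi\theta)},$$
and $\rho_\theta$ is a probability density. The idea of letting $\theta\to0$ to bound an entropy is borrowed from quantum information theory (see Sutter, Berta and Tomamichel, 2017).

Take $F(z)=\frac1D\sum_j(Dq_j)^{z/2}$ and $U=\frac1D\sum_j\log(Dq_j)$. By Jensen's inequality, $\log F(\theta)\ge\theta U/2$. By (3) and $D\ge e^{0.68d}$,
$$\mathbb E|F(1+2\mathrm i\xi)|^2\le2\exp\big(-d\min\{0.68,\tfrac14+\xi^2\}\big).$$
Taking expectations in Hirschman's inequality, applying Jensen's inequality and letting $\theta\to0$ gives
$$\mathbb EU\le\log2-d\int\min\{0.68,\tfrac14+\xi^2\}\,\frac\pi2\operatorname{sech}^2(\pi\xi)\,d\xi .$$
This logistic density has variance $1/12$, and its mass outside $[-u,u]$ is at most $2e^{-2\pi u}$. The integral is therefore at least
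$$\frac13-\int_{\sqrt{0.43}}^\infty4u\,e^{-2\pi u}du>0.324 .$$

Let $\mathcal I=\mathbb E\sum_jq_j\log(Dq_j)$ be the mutual information between the hypothesis and $\boldsymbol l$. Then
$$\mathcal I-\mathbb EU=\frac1{D^2}\sum_{i,j}D_{KL}(P_i\Vert P_j)\le d,$$
so $\mathcal I\le0.676\,d+\log2$. Fano's inequality gives
$$\operatorname{Acc}\le\frac{\mathcal I+\log2}{\log D}\le\frac{0.676}{0.68}+o(1).\qquad\square$$
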